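\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\fg}{\mathfrak g}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\supp}{supp}

\title{Doubly robust measures of conditional distributional effects:\\ a structure theorem and a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional effect of a binary treatment on an outcome distribution can be reported on many scales, but doubly robust estimators are known for only a few. We determine which scales have one. We consider complete effect measures, for which the effect and the outcome law in either arm determine the law in the other. Double robustness means uniform consistency when either of two variation independent nuisance functions is known. We allow any outcome space, any estimator and any such pair of nuisances. A measure is then doubly robust if and only if each effect value acts on the control density by a linear operator followed by normalization, and the nuisance pair is unique up to relabelling. For smooth positive densities on a compact interval, we classify the doubly robust measures that are smooth, compose across treatments, and respect monotone rescaling of the outcome. They are the odds ratio function, the quantile--quantile map, a one-parameter family of ratios containing the risk and survival ratios, and the risk difference with eight endpoint-normalized variants. For outcomes with at least three values, and under smoothness conditions, failure of the linear structure forces a minimax error quadratic in the outcome-model error. Finally, under boundedness conditions, we give a convex loss for the conditional odds ratio of an arbitrary outcome whose oracle inequality has a pure product remainder.
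\end{abstract}

\section{Introduction}
\label{sec:intro}

The scale on which a conditional effect is measured affects how well it can be learned. For the risk difference, the DR-learner has an oracle error plus a product of propensity and outcome-regression errors \citep{kennedy}. \citet{gediaz} develop the corresponding learners for the odds ratio (OR) and risk ratio (RR) of a binary outcome. Their remainders have an additional term, quadratic in the outcome-regression error, which a correct propensity score does not remove. They name continuous and survival outcomes as a direction for further work. For such outcomes there are many more candidate scales, including hazard ratios, cumulative odds ratios and quantile comparisons. It is therefore useful to know on which of them the quadratic term can be avoided.

The known positive results were found one at a time. Risk differences and risk ratios are doubly robust with the ordinary propensity score \citep{rr2001, richardson, vdl}, and so are survival ratios \citep{zhao}. The same holds for the quantile--quantile map of \citet{doksum}, which underlies Robins's structural nested distribution models \citep[see][]{vj} and the learner of \citet{givens}. The odds ratio has no doubly robust estimating function based on the ordinary propensity score \citep{rr2001}. It acquires one when that score is replaced by the probability of treatment at a reference value of the outcome \citep{chen, trr, tan}. Thus failure under one parameterization does not settle the question for a given scale.

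Existing general theory fixes the parameterization. \citet{rr2001} and \citet{ying} give conditions on estimating functions, and Ying shows that it suffices for the submodels with one nuisance held fixed to be convex. \citet{bkw} and \citet{jin} prove lower bounds for all estimators with specified black-box nuisances; the latter include a quadratic term for the average log odds ratio. These results do not say whether a different choice of nuisances would rescue another scale, or whether doubly robust scales remain to be discovered.

We answer both questions for measures that describe the whole effect on the outcome distribution. Theorem~\ref{thm:structure} characterizes all doubly robust measures and all their doubly robust nuisance pairs, with no regularity conditions. Our main result, Theorem~\ref{thm:class}, turns this into an explicit list for a continuous outcome on a compact interval, under a smoothness condition and two axioms. The list consists of the distributional forms of the three measures studied by Ge and D\'iaz, simple variants of two of them, and the quantile--quantile map. Theorem~\ref{thm:gap} shows that, for smooth measures and non-binary outcomes, losing double robustness always costs a quadratic term. Theorem~\ref{thm:learner} supplies a doubly robust learner for the odds ratio of an arbitrary outcome.

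Section~\ref{sec:setup} gives the definitions, Section~\ref{sec:results} the results, and Section~\ref{sec:discussion} their implications and limits. All theorems are proved in the Supplementary Materials (Section~\ref{sec:supp}).

\section{Preliminaries and existing estimators}
\label{sec:setup}

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,T,Y)$, with $T$ binary. Let $\cP$ be a convex set of probability densities for $Y$ with respect to a measure $\mu$. The law of $(T,Y)$ given $X=x$ is specified by a propensity score $e\in(0,1)$ and outcome densities $p_0,p_1\in\cP$. We call it the \emph{stratum law} and identify it with
\[
m=\big((1-e)p_0,\ e\,p_1\big).
\]
The set $\cM$ of stratum laws is convex. Contrasts of $p_0$ and $p_1$ are causal under the usual identification assumptions, which play no further role here.

\subsection{Effect measures}

An \emph{effect measure} is a map $\psi$ on $\cP\times\cP$ that is one-to-one in each argument when the other is fixed. This is the completeness referred to in the abstract. Each level set $\{\psi=\theta\}$ is then the graph $p_1=G_\theta(p_0)$ of a one-to-one map $G_\theta:D_\theta\to\cP$. We assume that each $D_\theta\subset\cP$ has at least two elements, so that the effect does not determine the baseline. Two measures are \emph{equivalent} if they have the same level sets.

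For binary $Y$, the risk difference, RR and OR are effect measures. For continuous $Y$ with distribution functions $F_0,F_1$, the effect is a function of $y$, such as $F_1-F_0$, the hazard ratio, or $F_1^{-1}\circ F_0$.

\subsection{Nuisance pairs and double robustness}

Let $\cM_\theta$ be the set of stratum laws with effect $\theta$. A \emph{nuisance pair} is a pair of maps $(\alpha,\beta)$ on $\cM$ that sends each $\cM_\theta$ bijectively onto a product set $A_\theta\times B_\theta$. Thus the nuisances are variation independent given the effect. The maps are otherwise arbitrary. Examples are $(p_0,e)$ and $((p_0,p_1),e)$, the choice made by Ge and D\'iaz.

To make the impossibility results strong, we ask very little of a doubly robust procedure. Let $X$ be uniform on $[0,1]$. For pilot values $\hat\alpha,\hat\beta$ and a finite set $S\subset\cM$, let $\mathcal H(\theta;\hat\alpha,\hat\beta,S)$ consist of the laws whose stratum law $m(x)$ is measurable, takes values in $S\cap\cM_\theta$, and satisfies
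\[
\alpha\{m(x)\}=\hat\alpha\ \text{ for all }x,\qquad\text{or}\qquad \beta\{m(x)\}=\hat\beta\ \text{ for all }x.
\]

\begin{definition}
\label{def:dr}
The triple $(\psi,\alpha,\beta)$ is \emph{doubly robust} if, for all $\theta\ne\tilde\theta$ and all $\hat\alpha,\hat\beta,S$, there are tests between $\mathcal H(\theta;\hat\alpha,\hat\beta,S)$ and $\mathcal H(\tilde\theta;\hat\alpha,\hat\beta,S)$ whose error probabilities tend to zero uniformly. The measure $\psi$ is doubly robust if this holds for some nuisance pair.
\end{definition}

Any estimator of a constant effect that is uniformly consistent when either pilot is exact yields such tests. So does any learner whose risk is uniformly bounded by a vanishing oracle term plus a product of the two pilot errors. As in \citet{ritov}, uniformity is what gives the notion content, since pointwise consistency is available from nonparametric regression without any pilot.

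\subsection{A common form for existing estimators}

Call $\psi$ \emph{projective} if, for every $\theta$, the set $D_\theta$ is convex and there is a linear map $L_\theta$ on its span such that
\begin{equation}
\label{eq:proj}
G_\theta(p)=\frac{L_\theta p}{\int L_\theta p},\qquad \int L_\theta p>0,\qquad p\in D_\theta .
\end{equation}
For such a measure define
\begin{equation}
\label{eq:rho}
\rho=\logit e-\log\int L_\theta p_0,\qquad\text{so that}\qquad e\,p_1=(1-e)\exp(\rho)\,L_\theta p_0 .
\end{equation}
Let $q\in D_\theta$ and $\hat\rho$ be pilots for $p_0$ and $\rho$ in a stratum. Let $u,u^*$ be bounded functions with $\int u\,G_\theta(q)=0$ and $\int u^*p=\int u\,L_\theta p$ for all $p\in D_\theta$. Then \eqref{eq:rho} gives
\begin{equation}
\label{eq:product}
E\big[T\exp(-\hat\rho)\,u(Y)-(1-T)u^*(Y)\mid X\big]=(1-e)\{\exp(\rho-\hat\rho)-1\}\int u^*(p_0-q).
\end{equation}
When $L_\theta$ preserves total mass, $\rho=\logit e$ and \eqref{eq:product} is the identity behind g-estimation. When $L_\theta$ multiplies by an odds ratio function, it is the identity behind the estimators of \citet{chen} and \citet{trr}.

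\section{Main results}
\label{sec:results}

\subsection{The structure of doubly robust measures}

Our first result says that this construction is the only one.

\begin{theorem}[Structure and uniqueness]
\label{thm:structure}
For any outcome space, a triple $(\psi,\alpha,\beta)$ is doubly robust if and only if both of the following hold.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{(The measure.)} $\psi$ is projective.
\item[\textbf{(ii)}] \textbf{(The nuisances.)} On each $\cM_\theta$, one of $\alpha,\beta$ is a one-to-one function of $p_0$ and the other is a one-to-one function of $\rho$.
\end{enumerate}
In particular, an effect measure is doubly robust if and only if it is projective.
\end{theorem}

Section~\ref{sec:p1} contains the proof. The theorem shows that Chen's parameterization is, up to relabelling at each effect value, the only doubly robust one for the odds ratio. It also shows that the ordinary propensity score can serve as a nuisance exactly when every $G_\theta$ is affine on a convex domain. For binary outcomes this is the straight-contour criterion for collapsibility \citep{kenah}. In that case the two nuisances of the OR index the two rulings of the surfaces studied by \citet{fg}.

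The criterion is easy to test. Suppose that some effect value imposes $F_1=\gamma(F_0)$ on an interval of outcomes, with $\gamma$ increasing and strictly concave. A cumulative odds ratio of $2$ gives $\gamma(u)=2u/(1+u)$. A hazard ratio equal to $2$ on an initial interval gives $\gamma(u)=1-(1-u)^2$. For two baselines $F,\tilde F$, projectivity requires
\[
\gamma\{(F+\tilde F)/2\}=s\gamma(F)+(1-s)\gamma(\tilde F)
\]
with $s$ free of $y$. By concavity, $(s-\frac12)(F-\tilde F)>0$ wherever $F\neq\tilde F$ in that interval. This is impossible if the baselines cross there. Hence, over the smooth densities considered next, neither the hazard ratio function nor the cumulative odds ratio function is doubly robust for any nuisance pair.

\subsection{Classification for a continuous outcome}

Let $\cP$ now be the strictly positive $C^\infty$ densities on $[0,1]$, with the $C^\infty$ topology. A map is called smooth if all its iterated directional derivatives exist and are jointly continuous. Let $\cD$ be the group of increasing $C^\infty$ diffeomorphisms of $[0,1]$, and let $h_*p$ be the density of $h(Y)$ when $Y$ has density $p$. We consider three conditions.

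\begin{itemize}
\item \textbf{Smooth.} The level sets of $\psi$ are closed, and the map $\tau(p,q,\tilde p)=G_{\psi(p,q)}(\tilde p)$ has an open domain in $\cP^3$ and is smooth there. This map carries an effect to a new baseline. Openness excludes measures whose value places an equality constraint on the baseline.
\item \textbf{Transitive.} The values $\psi(p_0,p_1)$ and $\psi(p_1,p_2)$ determine $\psi(p_0,p_2)$. Indirect comparisons of treatments rely on this property.
\item \textbf{Scale-free.} If $\psi(p_0,p_1)=\psi(\tilde p_0,\tilde p_1)$, then $\psi(h_*p_0,h_*p_1)=\psi(h_*\tilde p_0,h_*\tilde p_1)$ for all $h\in\cD$. Thus the presence of effect modification does not depend on the scale in which $Y$ is recorded.
\end{itemize}

\begin{theorem}[Classification]
\label{thm:class}
An effect measure on $\cP$ is smooth, transitive, scale-free and doubly robust if and only if it is equivalent to one of the following.
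\begin{enumerate}
\item[\textbf{(i)}] \textbf{(Odds ratio.)} The function $p_1/p_0$ up to a constant factor. Equivalently,
\[
(y,\tilde y)\mapsto \frac{p_1(y)\,p_0(\tilde y)}{p_0(y)\,p_1(\tilde y)}.
\]
\item[\textbf{(ii)}] \textbf{(Quantile--quantile map.)} $F_1^{-1}\circ F_0$.
\item[\textbf{(iii)}] \textbf{(Ratios.)} $(F_1-c)/(F_0-c)$, for a fixed real $c\notin(0,1)$. The choice $c=0$ gives the risk ratio and $c=1$ the survival ratio.
\item[\textbf{(iv)}] \textbf{(Differences.)}
\[
\frac{1}{\ell_1(p_0)}\left\{\frac{\ell_2(p_0)}{\ell_2(p_1)}\,p_1-p_0\right\},
\]
where each of $\ell_1,\ell_2$ is one of the functionals $\int p$, $p(0)$, $p(1)$. Taking both to be the integral gives $p_1-p_0$, which is equivalent to the risk difference $F_1-F_0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:p2}. It does not assume that $\psi$ is given by a pointwise formula. The operators $L_\theta$ are initially arbitrary, and most of the work goes into showing that their generators are local and of order at most one. Invariance under diffeomorphisms is used in a similar spirit by \citet{bbm} to characterize the Fisher--Rao metric.

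The next corollary singles out the measures for which every effect is compatible with every baseline.

\begin{corollary}
\label{cor:vi}
Let $\psi$ be smooth, transitive and doubly robust, with $D_\theta=\cP$ for all $\theta$. For the continuous outcome above, if $\psi$ is also scale-free, then it is equivalent to the odds ratio or the quantile--quantile map. If instead $\cP$ consists of all positive mass functions on a finite set, then $\psi$ is equivalent to the odds ratio.
\end{corollary}

Scale-freeness cannot be dropped in the continuous case. For $\lambda\notin\{0,1\}$, take the quantile--quantile map between the densities proportional to $p_0^{1/\lambda}$ and $p_1^{1/\lambda}$. This measure is smooth and transitive. Its level sets are $p_1\propto(h')^\lambda\,(p_0\circ h)$ with $h\in\cD$, so it is doubly robust by Theorem~\ref{thm:structure}.

\subsection{The cost of the other scales}

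One might hope that a well-chosen nuisance makes the quadratic term smaller, even when it cannot remove it. For non-binary outcomes this does not happen.

\begin{theorem}[A quadratic lower bound]
\label{thm:gap}
Let $\cP$ be the positive mass functions on $J\ge3$ points, or the smooth positive densities on $[0,1]$. Let $(p_0,r)$ be a nuisance pair, with $r:\cM\to\mathbb R$ smooth and $\partial r/\partial e\ne0$. Fix an effect $\theta_0$, a value $\hat r\in r(\cM_{\theta_0})$, and an open convex set $D\subset D_{\theta_0}$ on which $G_{\theta_0}$ is smooth with one-to-one derivative. Suppose that
\[
\{m\in\cM_{\theta_0}:\ p_0\in D,\ r=\hat r\}
\]
is not convex. This holds for every such $r$ and $\hat r$ if $G_{\theta_0}$ is not of the form \eqref{eq:proj} on $D$.

Then there are $q\in D$, a bounded function $u$ and $c,\epsilon_0>0$ such that, for all $n$ and $0<\epsilon\le\epsilon_0$,
\[
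\inf_{\hat\Phi}\ \sup\ E\left|\hat\Phi-\int u\,G_\theta(q)\right|\ \ge\ c\,\epsilon^2 .
\]
The supremum is over laws with $X$ uniform and a constant effect $\theta$ with $q\in D_\theta$, such that either
\[
r\equiv\hat r\ \text{ and }\ \|p_0-q\|_\infty\le\epsilon,\qquad\text{or}\qquad p_0\equiv q\ \text{ and }\ \|r-\hat r\|_\infty\le\epsilon^2 .
\]
\end{theorem}

The target is a single real feature of the effect, namely the treated mean of $u(Y)$ that it implies at baseline $q$. The product of the two pilot errors is zero throughout the class. So no estimator has a risk bound consisting of a vanishing oracle term, a product term and $o(\epsilon^2)$. See Section~\ref{sec:p3} for the proof.

\subsection{A doubly robust learner for the conditional OR}

At each $y$, the risk difference and the ratios in Theorem~\ref{thm:class} are contrasts of the means of $I(Y\le y)$ or $|I(Y\le y)-c|$. They can be treated by the methods of \citet{kennedy} and \citet{vdl}, while \citet{givens} treat the quantile--quantile map. We now give a learner for the odds ratio, allowing it to vary with $x$.

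Let $\mu$ be a probability measure on any outcome space, and let $X$ have any distribution. Write
\[
\logit P(T=1\mid Y=y,X=x)=\rho(x)+\theta(y,x),\qquad \int\theta(y,x)\,d\mu(y)=0 .
\]
Then $\theta$ is the log odds ratio function and $\rho$ is the nuisance in \eqref{eq:rho}. Let $q$ and $\hat\rho$ be pilots for $p_0$ and $\rho$, fitted on a separate sample and treated as fixed. Define
\[
\mathcal L(f;Z)=\frac{T\exp\{-\hat\rho(X)-f(Y,X)\}+(1-T)f(Y,X)}{q(Y\mid X)},\qquad
\hat\theta\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\mathcal L(f;Z_i).
\]
The loss is convex in $f$. Its derivatives are estimating functions of the type in \citet{trr}, and the weight $1/q$ is what makes them the gradient of a single loss. For binary outcomes, \citet{tan} notes a related link with calibrated estimation. Put $\|f\|^2=E\int f(y,X)^2d\mu(y)$.

\begin{theorem}[Oracle inequality with a product remainder]
\label{thm:learner}
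Assume that $c_0\le e\le1-c_0$, that $c_0\le p_0,q\le1/c_0$, and that $|\rho|,|\hat\rho|\le M$. Let $\mathcal F$ be a pointwise measurable class containing $\theta$, whose members satisfy $|f|\le M$ and $\int f(y,x)\,d\mu(y)=0$ for all $x$. Let $\delta_n\ge n^{-1/2}$ satisfy
\[
E\sup_{f\in\mathcal F,\ \|f-\theta\|\le\delta}\left|\frac1n\sum_{i=1}^n\sigma_i(f-\theta)(Y_i,X_i)\right|\le\delta\,\delta_n\qquad\text{for all }\delta\ge\delta_n,
\]
where the $\sigma_i$ are independent random signs. Then, with $C$ depending only on $c_0$ and $M$,
\[
E\|\hat\theta-\theta\|^2\le \underbrace{C\,\delta_n^2}_{\text{oracle term}}+\underbrace{C\,\|(\hat\rho-\rho)(q-p_0)\|^2}_{\text{nuisance term}} .
\]
\end{theorem}

Section~\ref{sec:p4} gives the proof. For binary $Y$ and uniform $\mu$, we have $\theta(y,x)=(y-\frac12)\log OR(x)$. If $\hat\rho$ is computed from the nuisance triple $\hat\eta$ of Ge and D\'iaz, then under their boundary condition the nuisance term is at most a constant times their $\|\hat\eta-\eta_0\|_{L_4}^4$. Unlike that term, it vanishes when either $q$ or $\hat\rho$ is correct.

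\section{Discussion}
\label{sec:discussion}

These results identify where the program of \citet{gediaz} can be extended with a product remainder. Within the setting of Theorem~\ref{thm:class}, the risk difference, the ratios and the quantile--quantile map are doubly robust with the ordinary propensity score. The odds ratio requires $\rho$, and no essentially different nuisance will do. Randomization makes the propensity score known but does not make $\rho$ known, so this distinction matters in trials. For the hazard ratio and cumulative odds ratio functions, no smooth choice of the second nuisance avoids the quadratic term.

The scope has several limits. We study complete measures, and a scalar summary or a restricted model can behave differently. For example, a proportional odds coefficient can be estimated doubly robustly after dichotomizing the outcome. Theorem~\ref{thm:class} assumes smooth positive densities on a compact interval, and the eight variants of the difference arise from its endpoints. Censoring is not modelled, and the two nuisances must be variation independent given the effect. The lower bounds let the misspecified nuisance vary arbitrarily with $x$, so they do not exclude gains from smoothness in the covariates. Finally, we have not evaluated the learner numerically.

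\section{Supplementary Materials}
\label{sec:supp}

Both impossibility proofs use the following mixing device, which goes back to \citet{ritov}.

\begin{lemma}
\label{lem:mix}
Let $\bar m=\sum_js_jm_j$ be a finite convex combination in $\cM$, and let $X$ be uniform. For every $n$ and $\eta>0$ there is a prior on step functions $m:[0,1]\to\{m_j\}$ under which the law of the sample is within $\eta$, in total variation, of its law when $m(x)\equiv\bar m$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $N$ equal cells, and independently assign $m_j$ to each cell with probability $s_j$. If the $X_i$ fall in distinct cells, the pairs $(T_i,Y_i)$ are conditionally independent with law $\bar m$. The complementary event has probability at most $n^2/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
\label{sec:p1}

A \emph{fibre} is a level set of $\alpha$ or of $\beta$ within some $\cM_\theta$.

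\medskip\noindent\textbf{Step 1 (reduction to convex hulls).}
We claim that double robustness is equivalent to the following property.
\begin{center}
(H)\quad For every $\theta$, the convex hull of each fibre of $\cM_\theta$ lies in $\cM_\theta$.
\end{center}
Suppose that a convex combination $\bar m$ of points $m_j\in\cM_\theta$ with $\beta(m_j)=\hat\beta$ has effect $\tilde\theta\ne\theta$. Put $\hat\alpha=\alpha(\bar m)$ and $S=\{m_j\}\cup\{\bar m\}$. The step functions of Lemma~\ref{lem:mix} belong to $\mathcal H(\theta;\hat\alpha,\hat\beta,S)$, and the constant $\bar m$ belongs to $\mathcal H(\tilde\theta;\hat\alpha,\hat\beta,S)$. So no uniformly consistent tests exist. Fibres of $\alpha$ are treated symmetrically.

Conversely, assume (H). Under $\mathcal H(\theta;\hat\alpha,\hat\beta,S)$, the marginal law of $(T,Y)$ lies in a union of two polytopes contained in $\cM_\theta$. For $\theta\neq\tilde\theta$ these unions are disjoint compact subsets of the finite-dimensional span of $S$. The masses of finitely many events separate the points of this span. The empirical frequencies of those events give uniformly consistent tests.

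\medskip\noindent\textbf{Step 2 (segments).}
Assume (H), fix $\theta$, and write $G=G_\theta$. Each point of $\cM_\theta$ is proportional to $(p,\kappa G(p))$, where $p$ is its baseline and $\kappa=e/(1-e)$. Let $R_p\subset\cM_\theta$ be the set of points with baseline $p$.

Suppose the segment between two points with baselines $p\ne\tilde p$ and odds $\kappa,\tilde\kappa$ lies in $\cM_\theta$. It contains a point proportional to $(p+\tilde p,\ \kappa G(p)+\tilde\kappa G(\tilde p))$. Therefore
\begin{equation}
\label{eq:mid}
G\Big(\frac{p+\tilde p}{2}\Big)=\frac{\kappa G(p)+\tilde\kappa G(\tilde p)}{\kappa+\tilde\kappa}.
\end{equation}
Since $G(p)\ne G(\tilde p)$, the ratio $\kappa/\tilde\kappa$ is determined by $p$ and $\tilde p$. In particular:
\begin{center}
$(*)$\quad A point of $\cM_\theta\setminus R_p$ is joined by a segment in $\cM_\theta$ to at most one point of $R_p$.
\end{center}

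\medskip\noindent\textbf{Step 3 (one nuisance is the baseline).}
Identify $\cM_\theta$ with $A_\theta\times B_\theta$. If $(a,b)$ and $(\tilde a,\tilde b)$ are distinct points of $R_p$, then $(a,\tilde b)$ shares a fibre with each. By (H) and $(*)$ it lies in $R_p$. So $R_p$ is a product $A^p\times B^p$.

For the same reason, a fibre containing two points of $R_p$ lies inside $R_p$. Hence $A^p$ is a singleton or all of $A_\theta$, and likewise for $B^p$. Now $R_p$ is infinite, and it is not all of $\cM_\theta$. It is therefore a single fibre.

Every fibre of $\alpha$ meets every fibre of $\beta$, whereas the sets $R_p$ are disjoint. So they are all fibres of the same nuisance, say $\alpha$. Thus $\alpha$ is a one-to-one function of $p_0$.

\medskip\noindent\textbf{Step 4 (linearity).}
A fibre of $\beta$ meets each $R_p$ exactly once, at odds $\kappa(p)$ say. By (H) and $(*)$, its convex hull lies in $\cM_\theta$ and meets each $R_p$ at most once. So the fibre is convex.

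The cone $\{(sp,\,s\kappa(p)G(p)):s>0,\ p\in D_\theta\}$ is then convex, and it is the graph of a function. Hence $D_\theta$ is convex, and $sp\mapsto s\kappa(p)G(p)$ is additive and positively homogeneous. This map extends to a linear map $L_\theta$ satisfying \eqref{eq:proj}.

By \eqref{eq:mid}, the odds on any other fibre of $\beta$ are a constant multiple of $\kappa(p)$. The fibres of $\beta$ are therefore the level sets of $\rho$.

\medskip\noindent\textbf{Step 5 (converse).}
If $\psi$ is projective, then $(p_0,\rho)$ maps $\cM_\theta$ bijectively onto $D_\theta\times\mathbb R$. The fibres of $p_0$ are segments, and the fibres of $\rho$ are convex by \eqref{eq:rho}. So (H) holds. \qed

\subsection{Proofs of Theorem~\ref{thm:class} and Corollary~\ref{cor:vi}}
\label{sec:p2}

Let $\cC=C^\infty[0,1]$, let $\cC_+$ be its strictly positive elements, and let $\cC_c=C_c^\infty(0,1)$. Primes denote derivatives in $y$. For $f\in\cC$ write $F(y)=\int_0^yf$. Define
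\[
N_wf=(wf)',\qquad \ad_w\xi=N_w\xi-\xi N_w .
\]
If $w$ vanishes at both endpoints, its flow $h_s$ lies in $\cD$, and $\partial_s(h_s)_*|_{s=0}=-N_w$. Unless stated otherwise, intervals are nonempty open subintervals of $(0,1)$.

\subsubsection{The listed measures}

The four types are projective, with operators
\[
\text{(i) } \theta f,\qquad \text{(ii) } \theta_*f,\qquad \text{(iii) } \big[\theta\{F-cF(1)\}\big]',\qquad \text{(iv) } f+\theta\,\ell_1(f),
\]
and domains $D_\theta=\{p\in\cP:L_\theta p\in\cC_+\}$. In (i), $\theta$ is any fixed representative. In (iii), $\theta$ extends to an element of $\cC_+$. In (iv), $\ell_2(\theta)=0$ and $1+\ell_1(\theta)>0$, so $L_\theta$ is invertible.

Effects compose by multiplication in (i) and (iii), by composition in (ii), and by $\theta+\tilde\theta\{1+\ell_1(\theta)\}$ in (iv). Smoothness and scale-freeness follow from the formulas. For (iv), note that $h_*$ multiplies each of the three functionals by a constant. Theorem~\ref{thm:structure} gives double robustness.

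For the converse, let $\psi$ have all four properties.

\subsubsection{From the measure to its generators}

By Theorem~\ref{thm:structure}, $\psi$ is projective. Since $D_\theta$ is open and $G_\theta$ is one-to-one, $L_\theta$ is a one-to-one operator on all of $\cC$. For $p,q\in\cC_+$, let $\theta=\psi(p/\int p,\ q/\int q)$, and let $L(p,q)$ be the multiple of $L_\theta$ that sends $p$ to $q$.

The map $(p,q,f)\mapsto L(p,q)f$ is smooth. Indeed, let $p,q$ be densities and let $\tilde p\in D_\theta$ differ from $p$. Then $L(p,q)\tilde p=\kappa\,\tau(p,q,\tilde p)$, where
\[
(1+\kappa)\,\tau\{p,q,(p+\tilde p)/2\}=q+\kappa\,\tau(p,q,\tilde p).
\]
Evaluating at a point where $\tau(p,q,\tilde p)\ne q$ shows that $\kappa$ is smooth. General $f$ is handled locally by homogeneity and $Lf=\{L(\tilde p+sf)-L\tilde p\}/s$, with $s$ small.

The set $D_\theta$ is open and relatively closed in the convex set $\{p\in\cP:L_\theta p\in\cC_+\}$, so the two coincide. Hence
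\begin{equation}
\label{eq:rigid}
L\{\tilde p,L(p,q)\tilde p\}=L(p,q)\qquad\text{whenever }\tilde p,\ L(p,q)\tilde p\in\cC_+ .
\end{equation}
Two one-to-one linear maps that give proportional images at every point of an open convex cone are proportional. Transitivity and scale-freeness therefore give
\begin{equation}
\label{eq:cocycle}
L(p_1,p_2)L(p_0,p_1)=L(p_0,p_2),\qquad L(h_*p,h_*q)=h_*L(p,q)h_*^{-1}.
\end{equation}
In particular, $L(p,p)$ is the identity and $L(q,p)=L(p,q)^{-1}$.

For $g\in\cC$ let $\xi^p_g=\partial_sL(p,p+sg)|_{s=0}$. The map $(g,f)\mapsto\xi_g^pf$ is bilinear and continuous, and $\xi^p_gp=g$. Differentiating \eqref{eq:rigid} shows that the linear space $\fg=\{\xi^p_g:g\in\cC\}$ does not depend on $p$. It has three properties.

\begin{itemize}
\item[(G1)] $\fg$ contains the identity, and $\xi\mapsto\xi p$ is a bijection from $\fg$ to $\cC$ for each $p\in\cC_+$.
\item[(G2)] $\fg$ is closed under pointwise limits, under conjugation by $h_*$ for $h\in\cD$, and under $\ad_w$ for $w\in\cC_c$.
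\item[(G3)] $\fg$ is closed under commutators.
\end{itemize}

Property (G1) is immediate. In (G2), closure under limits follows from continuity in $g=\xi p$. Closure under conjugation follows from \eqref{eq:cocycle}, and differentiation along a flow gives $\ad_w$. For (G3), equations \eqref{eq:rigid} and \eqref{eq:cocycle} give, for small $s$,
\[
L(p,q)\,L(p,p+sg)\,L(q,p)=L\{q,\ q+sL(p,q)g\}.
\]
So conjugation by $L(p,q)$ preserves $\fg$. Now differentiate in $q$ at $p$.

The space $\fg$ determines $\psi$ up to equivalence. To see this, put $p_s=p+s(q-p)$. By \eqref{eq:cocycle},
\begin{equation}
\label{eq:ode}
\partial_sL(p,p_s)=\xi_sL(p,p_s),
\end{equation}
where $\xi_s$ is the unique element of $\fg$ with $\xi_sp_s=q-p$. If $\tilde L$ comes from another measure with the same $\fg$, then $\tilde L(p_s,p)L(p,p_s)$ has derivative zero. So $\tilde L=L$, and the level sets agree.

By (G1), an inclusion between two such spaces is an equality. It therefore suffices to show that $\fg$ is contained in the space of a listed measure.

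\subsubsection{Three lemmas}

The first lemma takes repeated commutators with disjoint supports, a device familiar from the theory of transformation groups \citep{epstein}. Let $\mathcal B$ be the span of the functionals $F(1)$, $f^{(j)}(0)$ and $f^{(j)}(1)$, $j\ge0$.

\begin{lemma}[Locality]
\label{lem:local}
For $\xi\in\fg$ and $z\in\cC_c$, the function $\xi(z')$ vanishes off $\supp z$. On $(0,1)$, the operator $\xi$ has a unique representation
\begin{equation}
\label{eq:rep}
\xi f=\sum_{j=0}^kd_jf^{(j)}+bF+R(f),
\end{equation}
where $d_j$ and $b$ are smooth functions of $y$, and $R$ is a smooth function of $y$ with values in a finite-dimensional subspace of $\mathcal B$.
\end{lemma}

\begin{proof}
Take $w\in\cC_c$ with support disjoint from that of $z$. Choose $\tilde w,\tilde z\in\cC_c$ with disjoint supports, equal to one near $\supp w$ and $\supp z$ respectively. The product of two operators $N$ with disjoint supports is zero. Thus
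\[
\ad_{\tilde w}\ad_{\tilde z}\ad_w\ad_z\xi=N_{\tilde w}N_w\,\xi\,N_zN_{\tilde z}+N_{\tilde z}N_z\,\xi\,N_wN_{\tilde w}.
\]
This element of $\fg$ annihilates the function $1$, because $N_zN_{\tilde z}1=(z\tilde z')'=0$, and likewise for $w$. By (G1) it is zero. The two summands have outputs with disjoint supports, so each is zero. Applying the first to $f(y)=y$ gives $\{w\,\xi(z')\}''=0$. By compact support, $w\,\xi(z')=0$, which proves the first claim.

For $y\in(0,1)$, the functional $\phi\mapsto(\xi\phi')(y)$ on $\cC$ is therefore a distribution supported in $\{0,y,1\}$. Its order is bounded uniformly in $y$, since $\xi$ is continuous. A distribution with finite support is a finite combination of derivatives of point masses. Taking $\phi=F$ gives \eqref{eq:rep}. Uniqueness and smoothness of the coefficients follow by testing on functions that are polynomial near one of the three points and zero near the other two.
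\end{proof}

The \emph{order} of $\xi$ is the largest $j$ with $d_j\not\equiv0$. For $w\in\cC_c$, direct calculation shows that $\ad_w$ does not raise the order and acts on the coefficients by
\begin{equation}
\label{eq:action}
d_k\mapsto wd_k'-kw'd_k,\qquad b\mapsto(wb)',\qquad R\mapsto(wR)' .
\end{equation}
We will use the following observation. Suppose $w\ne0$ is supported in an interval on which $d$ has no zeros. Then $(wd)'\not\equiv0$. Also $wd'-kw'd\not\equiv0$ for $k\geq1$, since otherwise $w|d|^{-1/k}$ would be constant.

Call $\xi$ \emph{active} if $\ad_w\xi\ne0$ for some $w\in\cC_c$. By the observation, every element other than a multiple of the identity is active. The next lemma compares any generator with any active one, using the common multiples of \citet{ore}.

\begin{lemma}[Comparison]
\label{lem:compare}
Let $\xi,\zeta\in\fg$ with $\zeta$ active, and let $I$ be an interval. There are $w,\tilde w\in C_c^\infty(I)$ with $w\ne0$, and $h\in\cD$ equal to the identity near the endpoints, such that
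\[
\ad_w\xi=\ad_{\tilde w}(h_*\zeta h_*^{-1}).
\]
\end{lemma}

\begin{proof}
Take $w_0\in\cC_c$ with $\ad_{w_0}\zeta\neq0$, and choose $h$ that moves $\supp w_0$ into $I$. Put
\[
Aw=(\ad_w\xi)1=(w\,\xi1)'-\xi(w'),
\]
and define $\tilde A$ in the same way from $h_*\zeta h_*^{-1}$. By Lemma~\ref{lem:local}, these are differential operators with smooth coefficients. By (G1), $\tilde A$ is nonzero on $I$. Pass to a subinterval on which $\tilde A$ has order $k$ and a leading coefficient without zeros.

Division gives
\[
A\,\partial^i=\tilde AQ_i+\sum_{j<k}\partial^j\circ r_{ji},\qquad i=0,\dots,k,
\]
with differential operators $Q_i$ and smooth functions $r_{ji}$. On a smaller interval, the $k\times(k+1)$ matrix $(r_{ji})$ has constant rank, and hence a smooth nonzero kernel vector $(s_i)$. The operators $B=\sum_i\partial^i\circ s_i$ and $\tilde B=\sum_iQ_i\circ s_i$ satisfy $B\ne0$ and $AB=\tilde A\tilde B$.

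Choose a test function $z$ on that interval with $Bz\ne0$. Put $w=Bz$ and $\tilde w=\tilde Bz$. The two elements of $\fg$ in the statement agree on $1$, so they are equal by (G1).
\end{proof}

\begin{lemma}[Invariant functionals]
\label{lem:eigen}
Let $\ell\ne0$ be a continuous linear functional on $\cC$ with $\ell\circ h_*=\chi(h)\ell$ for all $h\in\cD$. Then $\ell$ is a multiple of $\int f$, $f(0)$ or $f(1)$. If $\chi\equiv1$, it is a multiple of $\int f$.
\end{lemma}

\begin{proof}
The function $\chi$ is multiplicative, and so is constant on conjugacy classes. If $h$ is the identity near the endpoints, it has a conjugate $\tilde h$ with disjoint support. Then $(h_*-\mathrm{Id})(\tilde h_*-\mathrm{Id})=0$, so $\chi(h)=1$. Differentiating along flows gives $\ell(w')=0$ for $w\in\cC_c$. Hence $\ell\in\mathcal B$.

Suppose that $\ell$ involves $f^{(j)}(0)$, with $j\ge0$ maximal. Take $w$ equal to $y^{j+1}$ near $0$ and to zero near $1$. Then $\ell\circ N_w$ is a nonzero multiple of $f(0)$. It is also a multiple of $\ell$, so $\ell$ is a multiple of $f(0)$. The other endpoint is symmetric. The last claim holds because $\cD$ rescales $f(0)$ and $f(1)$.
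\end{proof}

\subsubsection{Classification of the generators}

\noindent\textbf{Step 1 (the order is at most one).}
Suppose $\zeta\in\fg$ has order $k\ge2$ and leading coefficient $d$. Take $w\ne0$ supported in an interval on which $d$ has no zeros, and let $\tilde d=wd'-kw'd$. By (G3), the commutator $\xi=[\zeta,\ad_w\zeta]$ lies in $\fg$.

The order of $\xi$ is $2k-1$, with leading coefficient $k(d\tilde d'-\tilde dd')=kd^2(\tilde d/d)'\not\equiv0$. To see this, apply $\xi$ to $z'$ with $z\in\cC_c$. After integration by parts, the terms involving $b$ or $R$ contribute only lower derivatives of $z$ and integrals of $z$ against locally bounded kernels. They do not affect this coefficient.

Apply Lemma~\ref{lem:compare} on an interval where the coefficient has no zeros. The left side then has order $2k-1$, and the right side has order at most $k$. This is a contradiction.

Every $\xi\in\fg$ can therefore be written as
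\[
\xi f=(vf)'+af+bF+R(f).
\]
Put $t=(a',b,R)$, a function of $y$ with values in $\mathbb R^2\oplus\mathcal B$. The operator $\ad_w$ acts by
\begin{equation}
\label{eq:vt}
v\mapsto wv'-w'v,\qquad a\mapsto wa',\qquad t\mapsto(wt)' .
\end{equation}
If $h$ is the identity near the endpoints, conjugation by $h_*$ transports $v$ as a vector field and sends $t$ to $h_*t$.

\medskip\noindent\textbf{Step 2 (some element has $v\not\equiv0$).}
We first show that $t\equiv0$ for all elements. By Lemma~\ref{lem:compare} and \eqref{eq:vt}, no active element has $v\equiv0$. It follows that if an element has $v=0$ on an interval, then it has $t=0$ there. Otherwise a suitable $\ad_w$ would produce an active element with $v\equiv0$.

Now let $\xi$ have $v\ne0$ on an interval, and let $u$ be a primitive of $1/v$. Choose $w_0,w_1\in\cC_c$ equal to $v$ and $uv$ on a compactly contained subinterval. There, both $\ad_{w_0}\xi$ and $\xi+\ad_{w_1}\xi$ have zero $v$-coefficient. Their $t$-coefficients are $(vt)'$ and $2t+u(vt)'$. Both must vanish, so $t=0$ there. By continuity $t\equiv0$.

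Thus every element is $N_v$ plus a constant, and $v=\xi(y)-y\,\xi(1)$ lies in $\cC$. Let $\mathcal V$ be the space of these $v$. It remains to show that they vanish at the endpoints.

First, $\cC_c\subset\mathcal V$. If $v\in\mathcal V$ has no zeros on $I$, then $\mathcal V$ contains $wv'-w'v=-v^2(w/v)'$ for all $w\in C_c^\infty(I)$. These functions form the hyperplane $\{z\in C^\infty_c(I):\int z/v^2=0\}$. Transporting $v$ by a nontrivial diffeomorphism supported in $I$ gives a different hyperplane. So $C_c^\infty(I)\subset\mathcal V$, and conjugation gives all of $\cC_c$.

Next, suppose that neither endpoint is a common zero of $\mathcal V$. Conjugation rescales $v(0)$ and $v(1)$ independently, so some $v\in\mathcal V$ is positive at both endpoints. After adding an element of $\cC_c$, it is positive everywhere. Then $N_v(1/v)=0$, contradicting (G1). By symmetry, we may assume that $v(1)=0$ for all $v\in\mathcal V$.

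Suppose finally that some $\xi$ has $v(0)>0$. Let $p_s=1+s\,\xi1$. As in \eqref{eq:ode}, $f_s=L(1,p_s)f$ solves
\[
\partial_sf_s=(v_sf_s)'+a_sf_s ,
\]
with smooth coefficients, $v_s(1)=0$, and $v_s(0)>0$ on some range $0\le s\le s_0$. Trace the characteristics $dy/ds=-v_s(y)$ backward from time $s_0$. They stay in $[0,1]$, and at time zero they lie in $[y_0,1]$ for some $y_0>0$. So $L(1,p_{s_0})$ annihilates every $f$ supported in $[0,y_0)$, which is impossible.

Hence $v(0)=v(1)=0$ throughout $\mathcal V$. So $\fg$ is contained in the space of the quantile--quantile map, which is case (ii).

\medskip\noindent\textbf{Step 3 (every element has $v\equiv0$).}
By (G1), some $\xi$ has $t\not\equiv0$. Choose a linear form $\omega$ and an interval $I$ such that $\omega(t)$ has no zeros on $I$. Choose $w\in\cC_c$ equal to $1/\omega(t)$ on a subinterval $I_0$.

For $z\in C_c^\infty(I_0)$, the element $\zeta=\ad_z\ad_w\xi$ has $t$-coefficient $[z\{t/\omega(t)\}']'$, which $\omega$ annihilates. If $\zeta$ were active, Lemma~\ref{lem:compare} would give $\{w_1\omega(t)\}'\equiv0$ for some nonzero $w_1\in C_c^\infty(I)$. That is impossible. Hence $t/\omega(t)$ equals a constant vector $t_*=(k_1,k_2,\ell)$ on $I_0$.

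For $z\ne0$, the element $\ad_z\xi$ is active, and its $t$-coefficient takes values in $\mathbb Rt_*$. Compare it with an arbitrary element of $\fg$ by Lemma~\ref{lem:compare}. This shows that every linear form vanishing on $t_*$ annihilates the $t$-coefficient of that element. So every element has the form
\begin{equation}
\label{eq:zero}
\xi f=af+g\,\{k_2F+\ell(f)\},\qquad a'=k_1g,
\end{equation}
for some smooth $g$ on $(0,1)$. Conjugation by a general $h\in\cD$ replaces $t_*$ by $(k_1,k_2,\ell\circ h_*^{-1})$. By (G2), this vector is proportional to $t_*$.

\medskip\noindent\textbf{Step 4 (the case $k_1=k_2=0$).}
By Lemma~\ref{lem:eigen}, we may take $\ell$ to be one of the three functionals; call it $\ell_1$. Each $\xi$ is a constant plus $g\,\ell_1(\cdot)$, with $g\in\cC$. By (G1) and (G2), these $g$ form a closed $\cD$-invariant hyperplane of $\cC$. By Lemma~\ref{lem:eigen} again, it is the kernel of one of the three functionals, $\ell_2$. This is the space of case (iv).

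\medskip\noindent\textbf{Step 5 (the case $(k_1,k_2)\ne0$).}
Now $\ell$ is $\cD$-invariant, so $\ell(f)=k_3F(1)$ for a constant $k_3$. By \eqref{eq:vt}, for every $w\in C_c^\infty(I_0)$ the space $\fg$ contains
\[
\zeta_wf=k_1wf+w'\{k_2F+k_3F(1)\}.
\]
Take $w_1\ne0$ supported in one subinterval of $I_0$. Take $w_2$ and $z$ supported in a disjoint subinterval, with $\int w_2'z=1$. Then $\zeta_{w_1}z'=0$ and $\int\zeta_{w_2}z'=k_2-k_1$. Consequently
\[
[\zeta_{w_1},\zeta_{w_2}]\,z'=
\begin{cases}
(k_2-k_1)\,k_3\,w_1' & \text{if $w_1$ is supported to the left},\\
(k_2-k_1)(k_2+k_3)\,w_1' & \text{if $w_1$ is supported to the right}.
\end{cases}
\]
By (G3) and Lemma~\ref{lem:local}, both expressions vanish. So either $k_2=k_3=0$ or $k_1=k_2$. In the first case $\fg$ consists of multiplication operators, which is case (i).

In the second case, normalize $k_1=k_2=1$ and put $c=-k_3$ and $H_f=F-cF(1)$. By \eqref{eq:zero}, each element has the form $\xi_af=(aH_f)'$. Since $\xi_af\in\cC$, the product $aH_f$ extends smoothly to $[0,1]$. Integration gives
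\[
H_{\xi_af}=aH_f-\gamma_a(f),\qquad \gamma_a(f)=(1-c)\,(aH_f)(0)+c\,(aH_f)(1).
\]
For nonzero $w\in C_c^\infty(I_0)$, it follows that $[\xi_a,\xi_w]f=\gamma_a(f)\,w'$. By (G3), this operator equals some $\xi_{\tilde a}$. It annihilates $z'$ for all $z\in\cC_c$, whereas $\xi_{\tilde a}z'=(\tilde az)'$. Hence $\tilde a=0$, and so $\gamma_a=0$.

Now take $f=1$, so that $H_f=y-c$.
\begin{itemize}
\item If $c\in\{0,1\}$, then $a\cdot(y-c)$ is smooth and vanishes at $c$, so $a\in\cC$. The operators $\xi_a$ with $a\in\cC$ form the space of case (iii) for this $c$.
\item If $c\notin[0,1]$, then $a\in\cC$, and $\gamma_a(1)=0$ says that $a(0)=a(1)$. These operators form the space of case (iii) for this $c$.
\item If $c\in(0,1)$, then again $a\in\cC$ and $a(0)=a(1)$. But $\xi_a1=\{a\cdot(y-c)\}'$ determines $a$, because $a\cdot(y-c)$ vanishes at $c$. So $\{y(y-c)\}'$ is not of the form $\xi1$ with $\xi\in\fg$. This contradicts (G1).
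\end{itemize}
This completes the proof of Theorem~\ref{thm:class}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:vi}]
In case (iii), $L_\theta p=\theta p+\theta'(F-c)$. In case (iv), $L_\theta p=p+\theta\ell_1(p)$. In either case, some effect and baseline make the second term negative at an interior point $y$. We can then make $p(y)$ arbitrarily small without changing $F(y)$ or $\ell_1(p)$. So $D_\theta\ne\cP$, and only (i) and (ii) remain.

For a finite outcome space, the construction of $L(p,q)$ and the first identity in \eqref{eq:cocycle} are unchanged. The matrix $L(p,q)$ and its inverse $L(q,p)$ both preserve the positive orthant. So $L(p,q)$ is a positive diagonal matrix times a permutation matrix. By continuity and $L(p,p)=\mathrm{Id}$, the permutation is trivial. Hence $L(p,q)$ is multiplication by $q/p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{sec:p3}

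Write $G=G_{\theta_0}$. For $p\in D$, let $\kappa(p)$ be the treatment odds at the unique point of $\cM_{\theta_0}$ with baseline $p$ and $r=\hat r$. By the implicit function theorem, $\kappa$ is smooth on finite-dimensional slices of $D$. Put $H=\kappa G$.

The set in the theorem consists of the normalizations of $(p,H(p))$, $p\in D$. It would be convex if $H$ were affine, so $H$ is not affine. If the set is convex, Step~4 of Section~\ref{sec:p1} gives \eqref{eq:proj} on $D$. This justifies the sufficient condition in the statement.

\medskip\noindent\textbf{Step 1 (a direction of curvature).}
Suppose that $\partial_v^2H(p)$ is a multiple of $H(p)$ for all $p\in D$ and all directions $v$ with $\int v=0$. Polarizing and integrating over $y$ gives
\[
\partial_v\partial_wH=B(v,w)H,\qquad B(v,w)=\partial_v\partial_w\kappa/\kappa .
\]
By symmetry of third derivatives, $B(v,v)\,\partial_wH-B(v,w)\,\partial_vH$ is a multiple of $H$. Derivatives of $G$ integrate to zero, so
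\[
B(v,v)\,\partial_wG=B(v,w)\,\partial_vG .
\]
The space of directions has dimension at least two, so we may take $w$ linearly independent of $v$. Since the derivative of $G$ is one-to-one, $B(v,v)=0$. Then $H$ is affine, a contradiction.

Hence there are $q$ and $v$ for which $\partial_v^2H(q)$ is not a multiple of $H(q)$. Choose a bounded $u$ with $\int uH(q)=0$ and $\int u\,\partial_v^2H(q)\ne0$.

\medskip\noindent\textbf{Step 2 (two indistinguishable hypotheses).}
Let $m_\pm$ be the normalizations of $(q\pm sv,\ H(q\pm sv))$. Both have effect $\theta_0$ and $r=\hat r$, and for both the target equals zero. A convex combination $\bar m_s$ of them is proportional to
\[
\Big(q,\ \tfrac12\{H(q+sv)+H(q-sv)\}\Big)=\Big(q,\ H(q)+\tfrac12s^2\,\partial_v^2H(q)+o(s^2)\Big).
\]
Its baseline is exactly $q$. Its target is therefore its own treated mean of $u$, which is at least $c_1s^2$ in absolute value for some $c_1>0$ and all small $s$. The curve $\bar m_s$ is smooth and even in $s$, so $r(\bar m_s)-\hat r=O(s^2)$.

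Take $s$ to be a small fixed multiple of $\epsilon$. Then the constant law $\bar m_s$, and all step functions with values $m_\pm$, belong to the class in the theorem. By Lemma~\ref{lem:mix} and the triangle inequality, every estimator has maximal risk at least $c_1s^2(1-\eta)/2$ for every $\eta>0$. \qed

\subsection{Proof of Theorem~\ref{thm:learner}}
\label{sec:p4}

Constants below depend only on $c_0$ and $M$. Let $h=f-\theta$, $\Delta=\rho-\hat\rho$ and $\mathcal R=\|\Delta\,(q-p_0)\|$. We have $e\,p_1=(1-e)\exp(\rho+\theta)p_0$ and $\int h\,d\mu=0$. Therefore
\begin{align*}
\frac{E\{\mathcal L(f;Z)-\mathcal L(\theta;Z)\mid X\}}{1-e}
&=\exp(\Delta)\int\frac{p_0}{q}\{\exp(-h)-1+h\}\,d\mu\\
&\quad-\{\exp(\Delta)-1\}\int\frac{p_0-q}{q}\,h\,d\mu .
\end{align*}
Boundedness and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:excess}
E\{\mathcal L(f;Z)-\mathcal L(\theta;Z)\}\ge c\|h\|^2-C\mathcal R\|h\| .
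\end{equation}

The rest is a localization argument of the kind used by \citet{foster}. Let $W(\delta)$ be the supremum, over $f\in\mathcal F$ with $\|f-\theta\|\le\delta$, of the absolute difference between the empirical and population means of $\mathcal L(f;Z)-\mathcal L(\theta;Z)$. The loss is bounded, and is Lipschitz in $f(Y,X)$. Symmetrization and contraction \citep[Theorem 4.12]{lt} give $EW(\delta)\le C\delta\delta_n$ for $\delta\ge\delta_n$.

For a sum of independent centered random vectors, the $L_4$ norm is at most a constant times the sum of its $L_1$ norm and the $L_4$ norm of the largest summand \citep[Theorem 6.20]{lt}. Hence
\[
\{EW(\delta)^4\}^{1/4}\le C(\delta\delta_n+1/n)\le 2C\delta\delta_n .
\]
It follows that $W=\sum_{j\ge0}W(2^j\delta_n)/(2^j\delta_n)^{3/2}$ satisfies $EW^4\le C\delta_n^2$.

Put $\hat\delta=\|\hat\theta-\theta\|$. If $\hat\delta>\delta_n$, then \eqref{eq:excess} and the minimizing property of $\hat\theta$ give
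\[
c\hat\delta^2\le C\mathcal R\hat\delta+W(2\hat\delta)^{3/2},
\]
where the last term is the product of $W$ and $(2\hat\delta)^{3/2}$. In all cases, therefore, $\hat\delta\le\delta_n+C\mathcal R+CW^2$. Squaring and taking expectations proves the theorem. \qed

\end{document}
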